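# EXPONENTIAL SUBSPACE RECOVERY FROM A FEW QUESTIONS PER HIDDEN RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study recovery of an unknown $k$-dimensional subspace of $\mathbb R^d$ from hidden linear classification rules drawn independently and uniformly from it. The learner may ask each of $n$ rules for the noiseless labels of $m$ inputs of its own choosing. For all $d\ge2k$ and $2\le m\le d$, we prove that the minimax normalized projector risk decays exponentially in $n$, with an exponent of order $m^2/\{dk(k+m)\}$. Reaching a small risk $\varepsilon^2$ therefore takes a budget of $\Theta(dk(1+k/m)\log(1/\varepsilon))$ labels. The lower bound holds even if the learner may ask arbitrary yes/no questions about each rule and may return to earlier rules. For two labels per rule, we identify the leading constant at large rank: the exponent is $(1+O(k^{-2/3}))\,4/\{\pi^2k^2(d-k)\}$. With probability $0.9$, the two-label order is also attained without knowledge of the rank and with $O(dk)$ stored real numbers. The lower bounds reveal a random hyperplane of the subspace and use it to predict the learner's transcript. Their main analytic ingredient is a logarithmic sampling inequality for random equators that remains valid for sets of measure $e^{-ck}$.

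## 1 INTRODUCTION

Suppose that many binary classification tasks share a low-dimensional linear representation, and that each task will answer only a few questions. The answers may be far too few to learn any one task. We ask how many tasks are needed to learn the representation when the questions are chosen as well as possible.

The starting point is *Subspace recovery from repeated binary rules* (Anonymous, 2027). There, each hidden rule is uniform in the subspace and labels two independent Gaussian inputs. For fixed $d>k\ge3$, the minimax risk is asymptotic to $(d-k)/(n\mathcal I_k)$, with Fisher information $\mathcal I_k=(1+O(1/k))\,8/(\pi^2k^2)$. That paper closes by asking whether the information in a reused rule can be exploited with much less feedback and memory, and without a supplied rank. Its theorem excludes an asymptotic saving in feedback when every Gaussian pair is labeled. We therefore keep its teacher law and loss, and let the learner choose the inputs.

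**Previous work.** Passive recovery of a shared subspace is studied by Tripuraneni et al. (2021), Gulluk et al. (2021), Niu et al. (2024) and Cai et al. (2026). The last two papers obtain minimax rates for noisy models in which a factor $1+k/m$ already appears. Their sample sizes are polynomial in $1/\varepsilon$, and their lower bounds do not cover adaptive questions. Aliakbarpour et al. (2024) treat passive distribution-free metalearning with very small tasks.

Subspaces have also been estimated from bits (Chi and Fu, 2017) and from a few real measurements per sample (Gonen et al., 2016; Azizyan et al., 2018). Closest to our observation model, Saad-Falcon et al. (2025) estimate a leading eigenvector from two adaptive real measurements per sample. Their minimax rate, of order $1/n$, is driven by the variance outside the target direction. Our teachers have no variance outside the target subspace. Their laws are mutually singular, so communication lower bounds based on bounded likelihood ratios or score functions (Braverman et al., 2016; Barnes et al., 2020) do not apply directly.

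Precision-dependent lower bounds are known for noiseless regression with limited memory (Sharan et al., 2019; OpenAI, 2026). The latter work also conditions on exact projections to leave a residual sphere. Our lower bounds place no limit on memory.

Sampling a set by a random equator was studied by Klartag and Regev (2011), who used hypercontractivity. For a set of measure $2e^{-b}$ in dimension $k$, they bound the probability of relative error $t\in(0,1)$ by $Ce^{-ckt/b}$. We need the expected logarithm of the sampling ratio, which that tail bound does not control when $b$ is proportional to $k$. Our upper bound uses a sign–sign update of the kind found in adaptive filtering (Lucky, 1966). Its analysis uses a joint potential for error and step size, as in the drift analysis of evolution strategies (Akimoto et al., 2018).

**Our results.** For $d\ge2k$, $2\le m\le d$ and small $\varepsilon$, the number of rules needed for risk $\varepsilon^2$ is

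$$n\asymp d\left(\frac{k^2}{m^2}+\frac km\right)\log\frac1\varepsilon ,$$

with universal constants. Counting bits gives only the second term. The first term shows that the penalty $k/m$ is paid again for every digit of accuracy, however good the current estimate is. It cannot be avoided by replacing labels with other one-bit answers or by revisiting rules. The same formula thus gives the number of machines needed for interactive distributed recovery when each holds one uniform vector from the subspace and may send $m$ bits.

For $m=2$, the error exponent is $(1+O(k^{-2/3}))\,\mathcal I_k/\{2(d-k)\}$. At large rank, the constant that governs the passive $1/n$ risk therefore also governs the best exponential rate. Finally, we give an order-optimal two-label learner that finds the rank and uses $O(dk)$ state. This answers the question of Anonymous (2027) for learners that may choose their inputs.

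## 2 Model and preliminaries

Let $P$ be an unknown rank-$k$ orthogonal projector in $\mathbb R^d$, with range $S$. Throughout, $k\ge1$, $d\ge2k$ and $p=d-k$. Write $\mu_E$ for the uniform law on the unit sphere of a subspace $E$, and $P_E$ for its projector. The letters $c,C$ denote positive universal constants that may change between occurrences. Logarithms are natural.

The hidden rules, or teachers, are independent vectors $u_1,\dots,u_n\sim\mu_S$. At each step the learner selects an index $j$ and a question, using all earlier answers and its own randomness. It may address at most $m$ questions to each rule, in any order. We consider two kinds of question.

- A *label question* specifies $x\in\mathbb R^d$ and returns $\operatorname{sgn}(u_j^\top x)$, with $\operatorname{sgn}(0)=1$.
- A *bit question* specifies a Borel set $A$ and returns whether $u_j\in A$.

The learner outputs a rank-$k$ projector $Q$ and incurs the loss

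$$L(Q,P)=1-\frac{\operatorname{tr}(QP)}k=\mathbb E_{u\sim\mu_S}\|(I-Q)u\|^2. \tag{2.1}$$

Let $R_n^{\rm lab}(d,k,m)$ and $R_n^{\rm bit}(d,k,m)$ be the corresponding minimax expected losses over all measurable learners. Every label question is a bit question, so $R_n^{\rm bit}\le R_n^{\rm lab}$.

We use the standard rectangle property of communication protocols.

**Proposition 2.1 (Product form).** *Fix a deterministic learner, and let $T$ be its sequence of answers. For each transcript $t$ there are sets $A_1(t),\dots,A_n(t)$ such that*

$$\{T=t\}=\bigcap_j\{u_j\in A_j(t)\}.$$

*If all teachers except $u_j$ are fixed, then $A_j(T)$ is the cell containing $u_j$ in the partition generated by a decision tree of depth at most $m$, with questions of the permitted kind.*

*Proof.* Let $A_j(t)$ contain the unit vectors that agree with all answers of rule $j$ in $t$. The first claim follows by induction along $t$. With the other teachers fixed, each question to rule $j$ is determined by that rule's earlier answers. □

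## 3 Minimax risk and the error exponent

**Theorem 3.1 (Minimax rate).** *Let $d\ge2k$, $2\le m\le d$ and $\Lambda=m^2/\{dk(k+m)\}$. For every $n\ge1$,*

$$c\,e^{-Cn\Lambda}\le R_n^{\rm bit}(d,k,m)\le R_n^{\rm lab}(d,k,m)\le C\,e^{-cn\Lambda}. \tag{3.1}$$

For $\varepsilon$ below a universal constant, risk $\varepsilon^2$ therefore requires $\Theta(\Lambda^{-1}\log(1/\varepsilon))$ rules in either model.

**Theorem 3.2 (The constant for two labels).** *Let $k\ge5$ and $d\ge2k$. For every $n\ge1$,*

$$\frac1{400}\exp\left\{-\frac{4n}{\pi^2(k-3)(k-4)(d-k)}\right\}\le R_n^{\rm lab}(d,k,2)\le Ck^2\exp\left\{-\frac{4n\,(1-Ck^{-2/3})}{\pi^2k^2(d-k)}\right\}. \tag{3.2}$$

In particular, as $n\to\infty$, both the lower and the upper limit of $-n^{-1}\log R_n^{\rm lab}(d,k,2)$ equal $(1+O(k^{-2/3}))\,4/\{\pi^2k^2(d-k)\}$, uniformly in $d\ge2k$.

**The lower bound.** Draw $S$ uniformly, and condition the analysis on a uniformly random hyperplane $H\subset S$. One direction of $S$ remains unknown. Finding it to accuracy $\varepsilon$ requires about $p\log(1/\varepsilon)$ nats.

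The learner does not see $H$, so it cannot adapt its questions to $H$. An observer who knows $H$ can therefore predict the transcript by running the learner on teachers drawn from $\mu_H$. We show that this prediction loses only $O(m^2/k^2)$ nats per rule when $m\le ck$. The bound holds for each fixed $S$, and so requires no control of the learner's posterior. It rests on the following inequality.

**Lemma 3.3 (Logarithmic sampling by equators).** *There is a universal $\delta\in(0,1/2)$ with the following property. Let $A$ be a Borel subset of the unit sphere in $\mathbb R^k$, of uniform measure $\alpha$, and suppose that $b=\log(2/\alpha)\le\delta k$. Put $f_A(y)=\mu_{y^\perp}(A)/\alpha$. For $y\sim N(0,I_k)$,*

$$-\mathbb E\log\{f_A(y)+e^{-k}\}\le C\,b^2/k^2. \tag{3.3}$$

*Proof outline.* The ratio has mean one and variance $O(b^2/k^2)$. The difficulty is that an equator might almost miss $A$. We condition on the coordinates of $y$ in the directions where $A$ has a large second moment. The remaining randomness averages out, and the conditional mean has an explicit positive lower bound. Appendix A gives the proof. □

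Appendix B derives both lower bounds. For two labels, the cells are spherical lunes and a direct calculation replaces Lemma 3.3.

## 4 An order-optimal learner

The learner moves *probe* vectors towards $S^\perp$. A probe $b$ carries a scale $\sigma>0$, which tracks the unobserved error $\|Pb\|$. It is updated using *anchors*: fresh independent centered Gaussian vectors $a$ satisfying

$$(1-\tau)P\preceq\operatorname{Cov}(Pa)\preceq(1+\tau)P. \tag{4.1}$$

Standard Gaussian anchors satisfy this with $\tau=0$ for every $P$. For an integer $\ell\ge1$, set

$$\gamma=\frac2{\pi\sqrt k},\qquad\lambda_\ell=\frac{\gamma^2\ell}{k+\ell-1}.$$

Let $\omega$ be the median of $|U_1|/|G|$, where $U$ is uniform on the unit sphere in $\mathbb R^k$ and $G$ is an independent standard normal.

Given parameters $\lambda$ and $h$, one *visit* uses a fresh rule, with labels $y(\cdot)$, as follows.

1. With probability $1-h$, query $b$ and anchors $a_1,\dots,a_\ell$, and make the *correction*
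$$b\leftarrow b-\frac{\lambda\sigma}{\gamma}\,y(b)\,\frac1\ell\sum_{i=1}^\ell y(a_i)a_i. \tag{4.2}$$
2. Otherwise make a *scale test*. Query $\omega\sigma a+b$ and $\omega\sigma a-b$ for one anchor $a$. Multiply $\sigma^2$ by $e^h$ if the labels differ, and by $e^{-h}$ if they agree.

**Proposition 4.1 (Contraction of a probe).** *There are universal constants $K,C_0,h_0>0$, with $h_0\le1/4$ and $C_0h_0\le1/2$, such that the following holds. Suppose that $0<\lambda\le\lambda_\ell$ and $\max\{\tau,(K\lambda)^{1/3}\}\le h\le h_0$. Put*

$$V=\|Pb\|^2+\beta\left(\sigma^2+\frac{\|Pb\|^4}{\sigma^2}\right),\qquad\beta=\frac{K\lambda}{h^2}\le h.$$

*Then the value $V'$ after one visit satisfies $\mathbb E[V'\mid b,\sigma]\le\{1-(1-C_0h)\lambda\}V$.*

**Risk of the learner.** Take $q=p+s$ independent standard Gaussian probes, where $s\ge4$, each with $\sigma^2=k$. Use standard Gaussian anchors and $\ell=\lfloor m/2\rfloor$. Each rule visits the next $\ell$ probes in cyclic order. These visits share their coin and their anchors, so they use $2\ell\le m$ labels. All questions to a rule are chosen before any of its answers is seen, and no rule is revisited.

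Let $B\in\mathbb R^{d\times q}$ contain the final probes. Output the projector $\widehat P$ onto the $k$ lowest eigenvectors of $BB^\top$. Appendix C proves Proposition 4.1 and the bound

$$\mathbb E_PL(\widehat P,P)\le C(q/s)^2\exp\{-(1-C_0h)\lambda n\ell/q\}. \tag{4.3}$$

For Theorem 3.1, take $s=4p$, $h=h_0$ and $\lambda=\min\{\lambda_\ell,h_0^3/K\}$. Since $\lambda_\ell\le1$, we have $\lambda\ge c\lambda_\ell$, and hence $\lambda\ell/q\ge c\Lambda$.

For Theorem 3.2, take $\ell=1$, $\lambda=4/(\pi^2k^2)$, $h=(K\lambda)^{1/3}$ and $s=4\lceil p/k\rceil$. Then $q\le p(1+8/k)$ and $q/s\le Ck$. This choice is admissible once $k$ exceeds a universal constant. For smaller $k$, the upper bound in (3.2) is trivial after enlarging $C$.

## 5 Unknown rank and small state

The preceding learner uses $k$ and stores order $d^2$ numbers. Both requirements can be removed at the cost of a constant factor in the number of rules.

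**Theorem 5.1 (Rank-free recovery).** *There is a learner that is given only $d$ and $\varepsilon\in(0,1/2)$, asks two label questions per rule, and never revisits a rule, with the following guarantee. For every projector $P$ of rank $1\le k\le d/2$, with probability at least $0.9$, it uses $O(dk^2\log(1/\varepsilon))$ rules, stores $O(dk)$ real numbers, and outputs a basis for a rank-$k$ projector $\widehat P$ with $L(\widehat P,P)\le\varepsilon^2$.*

The learner applies the signed-moment estimator of Gulluk et al. (2021) and Anonymous (2027) in random sketches of doubling dimension. This finds $k$ and a $k$-dimensional family of anchors satisfying (4.1). The total correction to a probe then has only $k$ coordinates. Appendix D gives the construction and proof.

## 6 Concluding remarks

The theorems assume uniform homogeneous teachers, noiseless answers and $d\ge2k$. The upper bounds use synthesized inputs and exact real arithmetic. They do not cover selection from a small pool of unlabeled examples, although the lower bounds do. Theorem 5.1 is a guarantee in probability and does not claim the constant of Theorem 3.2.

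Within this model, we have determined the order of the error exponent for every $2\le m\le d$, and shown that arbitrary one-bit answers improve on labels by at most a constant factor in that exponent. The leading constant is determined for two labels as $k\to\infty$. Its value at fixed rank, for more labels, or for arbitrary questions remains open.

## A PROOF OF THE EQUATOR INEQUALITY

We take $\delta$ sufficiently small throughout. Since $b\ge\log2$, this also makes $k$ as large as needed. Let $\mu$ be the uniform measure on the sphere. Write $\mathbb E_A$ for expectation when $x$, and an independent copy $x'$, are uniform on $A$.

### A.1 Second moments of a large set

Put $\Sigma=\mathbb E_Axx^\top$. For symmetric $M$ and $g\sim N(0,I_k)$, two applications of Jensen's inequality give

$$\frac k4\operatorname{tr}(M\Sigma)\le\log\frac1\alpha+\log\int e^{kx^\top Mx/4}\,d\mu\le\log\frac1\alpha+\log\mathbb Ee^{g^\top Mg/4}. \tag{A.1}$$

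The second application conditions on $g/\|g\|$. If $\operatorname{tr}M=0$ and $\|M\|_{\rm F}=1$, the last logarithm is at most $1/8$. Hence

$$\|\Sigma-I/k\|_{\rm F}\le4b/k. \tag{A.2}$$

Let $F$ be the span of the eigenvectors of $\Sigma$ with eigenvalue above $4/k$, and let $s=\operatorname{tr}(P_F\Sigma)$. Then $\dim F\le ks/4$. Taking $M=P_F$ in (A.1) gives $ks\le4b+2\dim F$. Therefore

$$s\le8b/k,\qquad\dim F\le2b. \tag{A.3}$$

We also need an overlap estimate. Suppose that a random unit vector in $\mathbb R^{k'}$, with $k/2\le k'\le k$, has density at most $e^b$ relative to the uniform law. Its inner product $\rho$ with any fixed unit vector has density at most $Ce^b\sqrt k(1-\rho^2)^{(k'-3)/2}$, and satisfies $\mathbb P(|\rho|>t)\le2e^{b-kt^2/4}$. Integration gives

$$\mathbb E\rho^4\le Cb^2/k^2,\qquad\mathbb E\left[\frac{\mathbf 1\{|\rho|>1/50\}}{1-|\rho|}\right]\le Ce^{-ck}. \tag{A.4}$$

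### A.2 A Hermite expansion

Let $B$ be a subset of the sphere of positive measure. Draw $x$ uniformly from $B$, and then draw $y\sim N(0,I-xx^\top)$. The law of a uniform orthogonal pair is symmetric, so the direction of $y$ has density $f_B$. Its length is an independent $\chi_{k-1}$ variable. The density of $y$ relative to $N(0,I_k)$ is therefore

$$G_B(y)=f_B(y)w(y),\qquad w(y)=\frac{\|y\|^{-1}}{\mathbb E\|g\|^{-1}}\le\frac{\sqrt k}{\|y\|}. \tag{A.5}$$

In particular, $f_B$ has mean one under the uniform law.

Let $E$ be a subspace of dimension at most $k/2$. Write $x=x_E+x_\perp$ and $y=y_E+y_\perp$, and suppose that $\|x_\perp\|^2\ge1/2$ on $B$. Put

$$\theta_x=x_\perp/\|x_\perp\|,\qquad t_x=-x_E^\top y_E/\|x_\perp\|.$$

Under $N(0,I-xx^\top)$, the vector $y_E$ has density $e^{-t_x^2/2}/\|x_\perp\|$ relative to the standard Gaussian on $E$. Given $y_E$, the vector $y_\perp$ is a standard Gaussian conditioned on $\theta_x^\top y_\perp=t_x$.

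Let $h_j$ be the orthonormal Hermite polynomials for $N(0,1)$. A polynomial $\psi$ in the $j$th Gaussian chaos satisfies

$$\mathbb E[\psi\mid\theta^\top y_\perp=t]=h_j(t)\,\mathbb E[\psi\,h_j(\theta^\top y_\perp)].$$

The function $G_B(y_E,\cdot)$ is square integrable, by (A.5) and the boundedness of $f_B$. For almost every $y_E$, its $j$th chaos component is thus

$$G_j=\mathbb E_B\left[\frac{e^{-t_x^2/2}}{\|x_\perp\|}\,h_j(t_x)\,h_j(\theta_x^\top y_\perp)\right]. \tag{A.6}$$

From now on, $y$ is standard Gaussian. We use three classical facts. First, $\mathbb E[h_j(\theta^\top y)h_j(\theta'^\top y)]=(\theta^\top\theta')^j$ for unit vectors $\theta,\theta'$. Second, Cramér's inequality gives $|h_j(t)|e^{-t^2/4}\le2$. Third, Gaussian hypercontractivity gives $\|\sum_j\psi_j\|_r^2\le\sum_j(r-1)^j\|\psi_j\|_2^2$ for $r\ge2$ and $\psi_j$ in the $j$th chaos (Janson, 1997, Chapter 5).

### A.3 The variance

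Take $B=A$, $E=\{0\}$ and $\rho=x^\top x'$. Since $h_{2i}(0)^2=\binom{2i}i4^{-i}$ and the odd polynomials vanish at zero, (A.6) gives

$$\mathbb Ef_A^2\,\mathbb Ew^2=\mathbb EG_A^2=\mathbb E_A(1-\rho^2)^{-1/2}.$$

The same identity for the whole sphere gives $\mathbb Ew^2\ge1+1/(2k)$. Use the inequality $(1-z)^{-1/2}\le1+z/2+z^2(1-z)^{-1/2}$ and the identity $\mathbb E_A\rho^2=1/k+\|\Sigma-I/k\|_{\rm F}^2$. By (A.2) and (A.4),

$$\operatorname{Var}f_A\le\mathbb EG_A^2-\mathbb Ew^2\le\tfrac12\|\Sigma-I/k\|_{\rm F}^2+\mathbb E_A\frac{\rho^4}{\sqrt{1-\rho^2}}\le\frac{Cb^2}{k^2}. \tag{A.7}$$

### A.4 The lower tail

Now take $E=F$ and $B=A\cap\{\|x_F\|^2\le1/2\}$. By (A.3) and Markov's inequality, $\mu(B)\ge\alpha/2$. Hence $f_A\ge f_B/2$ and $\mathbb E_Bxx^\top\preceq2\Sigma$.

Put $Z=y_F^\top\Sigma y_F$. Then $\mathbb E_Bt_x^2\le4Z$, and Jensen's inequality in (A.6) gives

$$G_0\ge e^{-2Z}. \tag{A.8}$$

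Let $\rho=\theta_x^\top\theta_{x'}$ for independent uniform points of $B$. On $F^\perp$, the second-moment matrix of $B$ has operator norm at most $8/k$ and trace at most one. Thus $\mathbb E_B\rho^2\le32/k$. The law of $\theta_{x'}$ has density at most $e^b$, so (A.4) applies to $\rho$.

Fix $y_F$, and take norms with respect to $y_\perp$. Cramér's inequality gives $\|G_j\|_2^2\le8\,\mathbb E_B|\rho|^j$. Set $J=\lceil\sqrt k\rceil$. Splitting at $|\rho|=1/50$, we obtain

$$\Big\|\sum_{j=1}^JG_j\Big\|_{24}^2\le8\sum_{j=1}^J\mathbb E_B(23|\rho|)^j\le C\,\mathbb E_B|\rho|+CJ\,23^Je^{-ck}\le Ck^{-1/2},$$

$$\Big\|\sum_{j>J}G_j\Big\|_2^2\le8\,\mathbb E_B\frac{|\rho|^J}{1-|\rho|}\le C(50^{-J}+e^{-ck}).$$

These bounds are uniform in $y_F$. Markov's inequality yields

$$\mathbb P\{|G_B-G_0|>k^{-1/8}\}\le Ck^{-3}. \tag{A.9}$$

The variable $Z$ is a weighted sum of independent $\chi_1^2$ variables with total weight $s$. Thus $\mathbb EZ^2\le3s^2$ and, if $s>0$, $\mathbb Ee^{Z/(4s)}\le\sqrt2$. Since $s\le8\delta$, for small $\delta$ we have

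$$\mathbb P\{e^{-2Z}<2k^{-1/8}\}\le\mathbb P\{Z>(\log k)/32\}\le Ck^{-3}.$$

Also $\mathbb P\{w>2\}\le e^{-ck}$, by (A.5). Together with (A.8) and (A.9), this gives an event $\mathcal G$ of probability at least $1-Ck^{-3}$ on which

$$f_A\ge\frac{G_B}{2w}\ge\frac{e^{-2Z}}8. \tag{A.10}$$

### A.5 The expected logarithm

If $f_A\ge e^{-2}/8$, Taylor's theorem gives $-\log f_A\le1-f_A+C(f_A-1)^2$. If $f_A<e^{-2}/8$ and $\mathcal G$ occurs, then (A.10) forces $Z>1$ and gives $-\log f_A\le2Z+\log8\le5Z^2$. In the remaining case, $-\log(f_A+e^{-k})\le k$. Hence, in all cases,

$$-\log(f_A+e^{-k})\le1-f_A+C(f_A-1)^2+5Z^2+k\mathbf 1_{\mathcal G^c}.$$

Take expectations, and use $\mathbb Ef_A=1$, (A.3) and (A.7). This proves Lemma 3.3. □

## B PROOF OF THE LOWER BOUNDS

Let $(v_1,\dots,v_k)$ be a uniform orthonormal frame in $\mathbb R^d$, and let $S$ be its span. By conditioning on the learner's randomness, it suffices to bound the Bayes risk $\overline R$ of a deterministic learner. Define the conditional mutual informations

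$$J_i=I(v_i;T\mid v_1,\dots,v_{i-1}).$$

### B.1 Information needed for one direction

**Lemma B.1.** *For every $1\le i\le k$, we have $\overline R\ge e^{-2J_i/p}/400$.*

*Proof.* Let $H=\operatorname{span}(v_1,\dots,v_{i-1})$, let $Q$ be the output, and put $Q^\perp=I-Q$. Define

$$D=\frac1p\operatorname{tr}(Q^\perp P_H)+\frac dp\|Q^\perp v_i\|^2.$$

Given $S$ and $T$, the frame is uniform in $S$. Therefore $\mathbb ED=(i-1+d)\overline R/p\le3\overline R$.

Let $\mathbb P_0$ be the law under which $v_i$ and $T$ are conditionally independent given the preceding frame vectors, with their original conditional marginals. Under this law, $v_i$ is uniform in $H^\perp$ given $(H,Q)$. We claim that

$$\mathbb P_0(D\le t)\le(23t)^{p/2}\qquad(t>0). \tag{B.1}$$

Fix $(H,Q)$. We may assume that $t<1/23$ and $\operatorname{tr}(Q^\perp P_H)\le pt$. The compression of $Q^\perp$ to $H^\perp$ has rank at most $p$, spectrum in $[0,1]$, and trace at least $p(1-t)$. It therefore has $r\ge p(1-2t)$ eigenvalues of size at least $1/2$. If $E$ is the span of their eigenvectors, then $D\le t$ implies

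$$\|P_Ev_i\|^2\le2tp/d\le4tr/\dim H^\perp.$$

A uniform unit vector $v$ in dimension $N>r$ satisfies $\mathbb P(\|P_Ev\|^2\le\eta r/N)\le(e\eta)^{r/2}$ for $\eta<1$ (Dasgupta and Gupta, 2003, Lemma 2.2). The conditional probability is thus at most

$$(4et)^{p(1-2t)/2}\le(4e^{1+2/e}t)^{p/2},$$

which proves (B.1).

Integrating (B.1) gives, for $\theta>0$,

$$\mathbb E_0e^{-\theta D}\le\Gamma(p/2+1)(23/\theta)^{p/2}\le(23p/\theta)^{p/2}.$$

The variational formula for relative entropy gives $J_i\ge-\theta\,\mathbb ED-\log\mathbb E_0e^{-\theta D}$. Since $J_i$ is finite, $\mathbb ED>0$. Choosing $\theta=p/(2\mathbb ED)$ yields $\mathbb ED\ge e^{-2J_i/p}/(46e)$. Finally, $138e<400$. □

### B.2 Prediction from a hyperplane

Let $k\ge2$, $H=\operatorname{span}(v_1,\dots,v_{k-1})$ and $0\le\zeta<1$. Simulate the learner as follows. Independently for each rule, use a teacher from $\mu_H$ with probability $1-\zeta$, and otherwise answer with fair coins. We may assume that the learner stops on any impossible answer sequence. By Proposition 2.1, the simulation gives a possible transcript $t$ probability at least

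$$\prod_j\{(1-\zeta)\mu_H(A_j(t))+\zeta2^{-m}\}.$$

Its true probability given $S$ is $\prod_j\mu_S(A_j(t))$. The conditional information $J_k$ is at most the expected divergence from any predictor based on $H$. Therefore

$$J_k\le\sum_{j=1}^n\mathbb E\log\frac{\mu_S(A_j(T))}{(1-\zeta)\mu_H(A_j(T))+\zeta2^{-m}}.$$

Given $S$, the hyperplane $H$ is uniform and independent of all teachers. In the $j$th term, condition on $S$ and on the other teachers. The second part of Proposition 2.1 gives

$$J_k\le n\sup_{S,\mathcal A}\ \sum_{A\in\mathcal A}\mu_S(A)\,\mathbb E_H\log\frac{\mu_S(A)}{(1-\zeta)\mu_H(A)+\zeta2^{-m}}. \tag{B.2}$$

Here $\mathcal A$ ranges over the partitions generated by permitted trees of depth at most $m$, and $\mu_S$-null cells are omitted.

### B.3 Arbitrary questions

Suppose first that $m\le\delta k$, and take $\zeta=2^me^{-k}\le e^{-k/2}$. Identify $S$ with $\mathbb R^k$. The logarithm in (B.2) is at most

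$$-\log(1-\zeta)-\log(f_A+e^{-k}).$$

Let $A$ be a random cell, drawn with probability $\mu_S(A)$, and put $b_A=\log(2/\mu_S(A))$. There are at most $2^m$ cells, so

$$\mathbb P(b_A>t)\le2^{m+1}e^{-t}.$$

It follows that $\mathbb Eb_A^2\le Cm^2$ and $\mathbb P(b_A>\delta k)\le2e^{-ck}$. Apply Lemma 3.3 when $b_A\le\delta k$, and use $-\log(f_A+e^{-k})\le k$ otherwise. This gives

$$J_k\le Cnm^2/k^2.$$

Suppose instead that $m>\delta k$. The chain rule gives $\sum_iJ_i\le nm\log2$, so some $J_i$ is at most $nm/k$.

In either case, some $J_i/p$ is at most $Cn\Lambda$. Lemma B.1 proves the lower bound in Theorem 3.1. □

### B.4 Two labels

Take $\zeta=0$ in (B.2), and project all queries onto $S$. If the first projected query is zero, every nonnull cell is a hemisphere or the whole sphere, and the sum vanishes. Otherwise the first answer is fair under $\mu_S$ and, almost surely, under $\mu_H$. Condition on that answer. A second projected query that is zero or parallel to the first also contributes nothing.

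In the remaining case, the projected queries span a plane $E$ and make an angle $\theta\in(0,\pi)$. Their labels differ with conditional probability $\theta/\pi$ under $\mu_S$. Under $\mu_H$ this probability is $\theta'/\pi$, where $\theta'$ is the angle after projection onto $H$.

Up to an isometry, this projection contracts one direction of $E$ by the factor $a=(1-\|P_Ev_k\|^2)^{1/2}$. That direction has a uniform angle $\varphi$ independent of $a$, and $\mathbb P(a\le t)=t^{k-2}$ on $[0,1]$. Consequently

$$\theta'=\int_0^\theta\frac{a\,dt}{a^2\cos^2(t-\varphi)+\sin^2(t-\varphi)}.$$

The integrand is the Poisson kernel $1+2\sum_{j\ge1}\varrho^j\cos2j(t-\varphi)$, with $\varrho=(1-a)/(1+a)$. Orthogonality in $\varphi$ and the inequality $|\sin j\theta|\le j\sin\theta$ give

$$\mathbb E_\varphi(\theta'-\theta)^2=2\sum_{j\ge1}\varrho^{2j}\frac{\sin^2j\theta}{j^2}\le\frac{(1-a)^2}{2a}\sin^2\theta.$$

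The integrand is at least $a$, so $\theta'\ge a\theta$ and $\pi-\theta'\ge a(\pi-\theta)$. Since $x-\log(1+x)\le x^2/(2a)$ for $x\ge a-1$,

$$\operatorname{KL}\big(\operatorname{Ber}(\theta/\pi)\,\|\,\operatorname{Ber}(\theta'/\pi)\big)\le\frac{(\theta'-\theta)^2}{2a\,\theta(\pi-\theta)}.$$

Use $\sin^2\theta\le\sin\theta\le4\theta(\pi-\theta)/\pi^2$. For $k\ge5$, the expected divergence is at most

$$\frac1{\pi^2}\mathbb E(a^{-1}-1)^2=\frac1{\pi^2}\left(\frac{k-2}{k-4}-2\,\frac{k-2}{k-3}+1\right)=\frac2{\pi^2(k-3)(k-4)}.$$

Equation (B.2) and Lemma B.1 prove the lower bound in Theorem 3.2. □

## C PROOF OF THE UPPER BOUNDS

In C.1–C.3, condition on the current probe and scale. Write

$$z=Pb,\qquad r=\|z\|,\qquad W=\sigma^2+r^4/\sigma^2,\qquad D=W-2r^2.$$

Then $D=(\sigma-r^2/\sigma)^2\ge(\sigma-r)^2$. Let $\Sigma=\operatorname{Cov}(Pa)$. Primes denote values after the step.

### C.1 A correction

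Put $\bar a=\ell^{-1}\sum_iy(a_i)Pa_i$. Given the teacher $u$, the vector $y(a_i)\Sigma^{-1/2}Pa_i$ has one half-normal coordinate, along $\Sigma^{1/2}u$, and $k-1$ independent standard normal coordinates. With $\nu=(k+\ell-1)/\ell$, it follows that

$$\mathbb E[\bar a\mid u]=\sqrt{\frac2\pi}\frac{\Sigma u}{\sqrt{u^\top\Sigma u}},\qquad\mathbb E\|\bar a\|^2\le(1+\tau)\nu,\qquad\mathbb E\|\bar a\|^4\le C\nu^2.$$

Write $z^\top\Sigma u=z^\top u+z^\top(\Sigma-P)u$, and use $\mathbb E|U_1|\ge\sqrt{2/(\pi k)}$. For $\tau\le1/4$,

$$\mathbb E[y(b)z^\top\bar a]\ge\sqrt{\frac2\pi}\,r\,\mathbb E|U_1|\left(\frac1{\sqrt{1+\tau}}-\frac\tau{\sqrt{1-\tau}}\right)\ge(1-2\tau)\gamma r.$$

Since $\lambda\nu\le\gamma^2$, the displacement $\Delta=z'-z$ satisfies

$$\mathbb Ez^\top\Delta\le-(1-2\tau)\lambda\sigma r,\qquad\mathbb E\|\Delta\|^2\le(1+\tau)\lambda\sigma^2,\qquad\mathbb E\|\Delta\|^4\le C\lambda^2\sigma^4.$$

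Expand $r'^2$, and use $r'^4\le r^4+4r^2z^\top\Delta+10r^2\|\Delta\|^2+2\|\Delta\|^4$. As $\sigma^2\le W$ and $2r^2\le W$, we obtain

$$\mathbb Er'^2-r^2\le-\lambda r^2+\lambda D+4\tau\lambda W,\qquad\mathbb EW'-W\le C\lambda W. \tag{C.1}$$

### C.2 A scale test

Outside a null set, the labels differ exactly when $|u^\top b|>\omega\sigma|u^\top a|$. Let $\chi=1$ in that case and $\chi=-1$ otherwise. Put $x=r/\sigma$ and $\Phi(x)=\mathbb P(x|U_1|>\omega|G|)$. By (4.1),

$$\Phi(x/\sqrt{1+\tau})\le\mathbb P(\chi=1)\le\Phi(x/\sqrt{1-\tau}).$$

The map $s\mapsto\Phi(e^s)$ is the distribution function of $\log|G|+\log(\omega/|U_1|)$, whose median is zero. The laws of $\sqrt k|U_1|$, for $k\ge1$, are tight on $(0,\infty)$. Hence $\omega\sqrt k\asymp1$, and the laws of $\log(\omega/|U_1|)$ are tight. The density of $\log|G|$ is bounded, positive and continuous. The density of the sum is therefore at most $C$ everywhere and at least $c$ on $[-1,1]$, uniformly in $k$.

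Put $t=(x^4-1)/(x^4+1)$, which equals $\tanh(2\log x)$ for $x>0$. The density bounds give $t\,\mathbb E\chi\ge ct^2-C\tau$. Moreover,

$$W'=W(\cosh h-\chi t\sinh h),\qquad Wt^2=W-4r^4/W\ge D.$$

Since $\tau\le h$, there is a universal $c_1>0$ such that

$$r'=r,\qquad\mathbb EW'-W\le Ch^2W-c_1hD. \tag{C.2}$$

### C.3 The joint potential

Average (C.1) and (C.2) with weights $1-h$ and $h$. Using $\tau,\beta\le h$ and $h^2\beta=K\lambda$, we find

$$\mathbb EV'-V\le-(1-h)\lambda r^2+(1-c_1K)\lambda D+C(1+K)h\lambda(2r^2+D).$$

Choose $K=3/c_1$, and then choose $h_0$ small. The right side is at most $-(1-Ch)\lambda r^2-\lambda D$. Since $V=(1+2\beta)r^2+\beta D\le(1+2h)r^2+D$, Proposition 4.1 follows. □

### C.4 From probes to the subspace

Initially each probe has $\mathbb EV=k+\beta(2k+2)\le5k$. It receives at least $\lfloor n\ell/q\rfloor$ visits. Sharing rules and anchors between probes does not change the marginal law of any probe. Therefore

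$$\mathbb E\|PB\|_{\rm F}^2\le Ckq\exp\{-(1-C_0h)\lambda n\ell/q\}. \tag{C.3}$$

Let $Y\in\mathbb R^{p\times q}$ represent $(I-P)B$ in an orthonormal basis of $S^\perp$. By the Courant–Fischer formula, the $p$th largest eigenvalue of $BB^\top$ is at least $\lambda_{\min}(YY^\top)$. Thus $BB^\top\succeq\lambda_{\min}(YY^\top)(I-\widehat P)$. Taking the trace against $P$ gives

$$L(\widehat P,P)\le\frac{\|PB\|_{\rm F}^2}{k\,\lambda_{\min}(YY^\top)}. \tag{C.4}$$

Condition on the teachers, the coins, and the $S$-components of all anchors and initial probes. These determine every label, every scale, and $PB$. The $S^\perp$-components remain independent standard Gaussians. Hence $Y=G_0+G_1M$, where $M$ is fixed and $G_0,G_1$ are independent standard Gaussian matrices.

Conditionally, $Y$ therefore has the law of $G(I+M^\top M)^{1/2}$ for a standard Gaussian $p\times q$ matrix $G$. In this representation, $YY^\top\succeq GG^\top$. For $s=q-p\ge4$ and $t\ge1$,

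$$\mathbb P\left\{\lambda_{\min}(GG^\top)^{-1/2}\ge\frac{e\sqrt q}{s+1}\,t\right\}\le t^{-(s+1)}$$

(Halko et al., 2011, Proposition 10.4). Integration gives $\mathbb E\lambda_{\min}(GG^\top)^{-1}\le Cq/s^2$. When $p=1$, this expectation is simply $1/(q-2)$. Combining the bound with (C.3) and (C.4) proves (4.3). □

## D PROOF OF RANK-FREE RECOVERY

### D.1 Finding the rank and the anchors

Fix large universal constants $C_1$ and then $r_0$. For $r=r_0,2r_0,4r_0,\dots$, draw $R\in\mathbb R^{d\times r}$ with independent $N(0,1/r)$ entries. Ask each of $\lceil Cr^3\rceil$ fresh rules for the labels $y,y'$ of $R\xi$ and $R\xi'$, with fresh $\xi,\xi'\sim N(0,I_r)$. Accumulate the average $\widehat M$ of

$$\frac\pi4\,yy'(\xi\xi'^\top+\xi'\xi^\top).$$

Let $\widehat k$ count the eigenvalues of $\widehat M$ above $1/(4r)$. Stop when $r\ge C_1\widehat k$.

For the analysis, let $U$ be an orthonormal basis matrix for $S$. The $r\times k$ matrix $W=R^\top U$ has independent $N(0,1/r)$ entries, and

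$$M:=\mathbb E[\widehat M\mid R]=\mathbb E_g\frac{Wgg^\top W^\top}{\|Wg\|^2},\qquad g\sim N(0,I_k).$$

With probability at least $1-Ce^{-cr}$, the following statements all hold.

1. $\|\widehat M-M\|_{\rm op}\le1/(5r)$.
2. $\|W\|_{\rm op}\le2+\sqrt{k/r}$ and $\|W\|_{\rm F}^2\ge k/2$.
3. If $r\ge C_1k/400$, every singular value of $W$ lies in $[1-h_0/5,1+h_0/5]$.

For the first statement, the quadratic form of a summand at a fixed unit vector is a signed product of two standard normals, up to a constant. Apply Bernstein's inequality on a $1/4$-net of size at most $9^r$. The other two statements are the standard Gaussian singular-value and chi-square bounds (Vershynin, 2018, Chapters 2, 4 and 7). Choose $r_0$ so that all three hold at every stage with probability at least $0.95$, and work on this event.

Chebyshev's inequality gives $\mathbb P_g(\|Wg\|^2<\|W\|_{\rm F}^2/2)\le8\|W\|_{\rm op}^2/\|W\|_{\rm F}^2$. Splitting the expectation defining $M$ on this event yields

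$$\|M\|_{\rm op}\le10\,\frac{\|W\|_{\rm op}^2}{\|W\|_{\rm F}^2}\le\frac{200}{\min(k,r)}.$$

The matrix $M$ has trace one and rank at most $k$. Its eigenvalues above $1/(2r)$ carry at least half of the trace. By statement 1,

$$\min(k,r)/400\le\widehat k\le k.$$

The procedure therefore stops with $r=O(k)$, after $O(k^3)$ rules. Since $C_1>400$, at the stopping stage we have $r\ge C_1k/400$, so statement 3 applies.

Now $M\succeq WW^\top/(k\|W\|_{\rm op}^2)$. Thus $M$ has $k$ eigenvalues of size at least $1/(2k)$, and $\widehat k=k$. Let $\widehat V$ contain the top $k$ eigenvectors of $\widehat M$. The Davis–Kahan inequality gives

$$\|(I-\widehat V\widehat V^\top)P_{\operatorname{range}W}\|_{\rm op}\le k/r\le400/C_1.$$

Use the anchors $a=R\widehat V\xi$, with $\xi\sim N(0,I_k)$. Their covariance on $S$ is $W^\top\widehat V\widehat V^\top W$. For large $C_1$, this satisfies (4.1) with $\tau=h_0$.

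### D.2 Correcting the probes

Take the orthonormal discrete cosine basis of $\mathbb R^d$, whose entries have magnitude at most $\sqrt{2/d}$. Multiply the coordinates by independent random signs, as in Ailon and Chazelle (2009), to obtain an orthonormal basis $o_1,\dots,o_d$. Only the signs need to be stored. Moment bounds for Rademacher sums give

$$\mathbb E\|Po_i\|^2\le2k/d,\qquad\mathbb E\|Po_i\|^4\le12k^2/d^2.$$

Process these vectors one at a time. Start from $b=o_i$ and $\sigma^2=k/d$, so that $\mathbb EV\le15k/d$. Make $t$ visits with $\ell=1$, $h=h_0$ and $\lambda=\min\{\lambda_1,h_0^3/K\}\ge c/k^2$. The final probe has the form $b_i=o_i-R\widehat Vc_i$ for a known $c_i\in\mathbb R^k$.

Accumulate the $d\times k$ matrix $N=\sum_io_ic_i^\top$. Output a $k$-dimensional subspace containing its range, with projector $\widehat P$. For every $u$,

$$u-N(R\widehat V)^\top u=\sum_io_i\,b_i^\top u,$$

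so $\|(I-\widehat P)u\|^2\le\sum_i(b_i^\top u)^2$. Conditional on a successful first stage, Proposition 4.1 gives

$$\mathbb EL(\widehat P,P)\le\frac1k\sum_i\mathbb E\|Pb_i\|^2\le15e^{-\lambda t/2}.$$

Take $t=\lceil2\lambda^{-1}\log(300/\varepsilon^2)\rceil$. By Markov's inequality, the loss is at most $\varepsilon^2$ with conditional probability at least $0.95$.

The two stages use $O(k^3+dt)=O(dk^2\log(1/\varepsilon))$ rules. The stored objects are $R$, $\widehat M$, $\widehat V$, $N$ and a constant number of vectors, which together contain $O(dk)$ real numbers. This proves Theorem 5.1. □
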